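# The Optimal Filter Semi-Norm for Collapsing Strong Edges in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sub-graph with edge weights of order $1/\delta$ is collapsed to one node, Koke (2023) controls the error of a filter $g=\sum_k b_k(1+z)^{-k}$ through the semi-norm $\sum_k k|b_k|$. This work determines how far that semi-norm can be lowered if the surrounding graph is directed and of arbitrary size and scale. For each bounded holomorphic filter, the best constant in an $O(\delta)$ error bound is comparable to
$$\sup_{\operatorname{Re}z>0}|g(z)-g(0)|+\sup_{\operatorname{Re}z>0}\sqrt{|z|\operatorname{Re}z}\,|g'(z)|.$$
More generally, for $0<\vartheta\le1$ the error is $O(\delta^\vartheta)$ precisely if $g$ is $\vartheta/2$-Hölder as a function of $\log z$. For the $k$-th resolvent monomial, the factor $k$ improves to $k^{1/4}$. A directed cycle with one chord attains this growth, while on undirected graphs there is no growth in $k$.

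## 1 Introduction

A graph convolutional network (GCN) should produce similar outputs on fine and coarse descriptions of one object. Koke (2023) obtains such guarantees in two steps. Collapsing a strongly coupled sub-graph changes the resolvent of an undirected Laplacian by $O(\sqrt\delta)$ (Theorem 5.6 there). A resolvent error then passes to filters at the cost of a semi-norm, also on directed graphs (Lemma 5.3 there). Later work made the undirected rate linear in the ratio of the two scales (Koke et al., 2023), identified the collapsed limit of directed graphs (Koke, 2026), and treated Laplace-transform filters on undirected graphs (Koke et al., 2026).

These works give sufficient conditions on filters and leave two questions open. First, the semi-norm charges a factor $k$ for the $k$-th power of the resolvent, although the experiments of Koke (2023, Section 7) show no growth in $k$. Second, it is not known which regularity of a filter is necessary. For other perturbations, Gama et al. (2020) use the condition $\sup|zg'(z)|<\infty$ on the real line, and Aleksandrov and Peller (2011) give Besov and Hölder estimates for general dissipative operators. To our knowledge, no matching upper and lower bounds for individual filters under collapse have been given.

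We provide such bounds. Section 2 fixes the setting, Section 3 states the characterization and its consequences, and Section 4 passes to networks. Proofs are in the appendices.

## 2 Filters and Collapse on Directed Graphs

**Graphs:** Graphs are finite and strongly connected. With $q_{ab}\ge0$ the weight of the edge $a\to b$ divided by the weight of $a$, the Laplacian is $\Delta f(a)=\sum_bq_{ab}(f(a)-f(b))$. We call $\sum_bq_{ab}$ the degree of $a$. The spectrum consists of the simple eigenvalue $0$ and points of $\mathbb H=\{\operatorname{Re}z>0\}$.

**Node-Signals:** Signals are measured in $\ell^2(\pi)$, where $\pi$ is the stationary measure, $\pi\Delta=0$. On undirected graphs $\pi$ is given by the node weights, so this is the norm of Koke (2023). In all our examples $\pi$ takes values in $[1/3,1]$.

**Filters:** A filter is a bounded holomorphic function $g$ on $\mathbb H$ for which $g(0):=\lim_{\varepsilon\downarrow0}g(\varepsilon)$ exists. Since $\operatorname{Re}\langle f,\Delta f\rangle\ge0$, von Neumann's inequality gives $\|g(\Delta)\|\le\|g\|_\infty$.

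**Definition 2.1.** Set $[g]=\sup_{\mathbb H}\sqrt{|z|\operatorname{Re}z}\,|g'(z)|$ and $\|g\|_*=\|g-g(0)\|_\infty+[g]$.

**Collapse:** Fix a *cluster*: a graph on a set $S$, $|S|\ge2$, with Laplacian $A$ and stationary probability $\nu$. Consider all graphs $\widetilde G\supsetneq S$ with Laplacian
$$\widetilde\Delta=\Lambda(\delta^{-1}A+B).$$
Here $A$ is extended by zero, $\Lambda>0$ is an overall scale, and $B$ is the Laplacian of a set of weak edges. These have degrees at most $1$, and none joins two nodes of $S$.

The collapsed graph $G$ replaces $S$ by one node $\star$. Let $J$ copy the value at $\star$ to $S$, and let $\widetilde J$ average over $S$ with weights $\nu$. The collapsed Laplacian is $\Delta=\Lambda\widetilde JBJ$, as in Koke (2026). Signals on $G$ carry the norm $\|Jf\|_{\ell^2(\pi)}$.

**Definition 2.2.** The *collapse error* of $g$ is
$$\mathcal E_g(\delta)=\sup_{\widetilde G,B,\Lambda}\|g(\widetilde\Delta)J-Jg(\Delta)\|.$$

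A *single edge* is the cluster $S=\{\star,\alpha\}$ with unit weight in both directions. Constants $C,c>0$ are absolute, while $K$ and $\delta_0>0$ depend only on the cluster.

## 3 Stability to Collapse: The Optimal Semi-Norm

### 3.1 General Theory

Our first result, proved in Appendix C, is independent of the graph surrounding the cluster.

**Theorem 3.1.** For every cluster, every filter $g$ and all $\delta\le\delta_0$, we have $\mathcal E_g(\delta)\le K\delta\|g\|_*$.

There is no filter for which this bound can be improved by more than a constant (Appendix D).

**Theorem 3.2.** For a single edge and every filter $g$,
$$\liminf_{\delta\to0}\mathcal E_g(\delta)/\delta\ge c\|g\|_*,$$
including the case $\|g\|_*=\infty$.

The weight in $[g]$ reflects how eigenvalues move. In our examples, collapse displaces an eigenvalue $z$ near the imaginary axis by about $\delta\sqrt{|z|\operatorname{Re}z}$. Theorem 3.1 shows that non-normality costs nothing beyond this displacement and the supremum term.

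Slower rates are characterized as well (Appendix E).

**Theorem 3.3.** Let $0<\vartheta\le1$. A filter satisfies $\mathcal E_g(\delta)=O(\delta^\vartheta)$ for every cluster if and only if $w\mapsto g(e^w)$ is $\vartheta/2$-Hölder on the strip $|\operatorname{Im}w|<\pi/2$.

### 3.2 Exemplary Applications

**Resolvent Monomials:** For $M=d^2$, let $\widetilde G_d$ have nodes $1,\dots,M-1,\star,\alpha$. Its weak edges, all of weight one, are
$$\star\to1\to2\to\dots\to M-1\to\star,\qquad\alpha\to d+1.$$
The nodes $\star$ and $\alpha$ are joined by an undirected edge of weight $1/\delta$.

**Theorem 3.4.** For $g_k=(1+z)^{-k}$, $k\ge1$, we have $\|g_k\|_*\le4k^{1/4}$. Conversely, let $k$ exceed an absolute constant, $d=\lfloor k^{1/4}\rfloor$ and $\delta\le k^{-1/4}$. Then on $\widetilde G_d$, with $\Lambda=1$,
$$\|g_k(\widetilde\Delta)J-Jg_k(\Delta)\|\ge c\,k^{1/4}\delta.$$
The same lower bound holds for $e^{-kz}$, also for real $k$.

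Thus $\sum k|b_k|$ may be replaced by $\sum k^{1/4}|b_k|$, and no weights of smaller order will do. The proof is in Appendix D.

**Behaviour at Infinity:** The filter $(1+z)^i$ has no limit at infinity, yet $\|(1+z)^i\|_*<\infty$. Regularity at infinity is therefore not necessary for this error to vanish. For the heat kernel $g=e^{-z}$, in contrast, taking $\Lambda=k=\delta^{-4}$ in Theorem 3.4 gives $\mathcal E_g(\delta)\ge c$ for all small $\delta$.

**Undirected Graphs:** A standard energy argument (Appendix F) accounts for the absence of growth in the experiments of Koke (2023).

**Proposition 3.5.** If all edges are undirected and $A$ has spectral gap $\kappa$, the errors of $e^{-tz}$ and of $g_k$ are at most $3\delta/\kappa$ for all $t\ge0$ and $k\ge1$.

## 4 Network Level Stability

Consider an $n$-layer GCN whose layers apply a pointwise $1$-Lipschitz non-linearity fixing $0$ to $\sum_jg_{ij}(\Delta)f_j$. Write $\Phi$ and $\widetilde\Phi$ for the maps it defines on $G$ and $\widetilde G$.

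**Corollary 4.1.** Suppose $\sum_{ij}\|g_{ij}\|_\infty^2\le\beta^2$ and $\sum_{ij}\|g_{ij}\|_*^2\le\gamma^2$ in each layer. Then for $\delta\le\delta_0$,
$$\|\widetilde\Phi(Jf)-J\Phi(f)\|\le K\delta\,n\gamma\beta^{n-1}\|f\|.$$

*Proof.* The norm on $G$ is equivalent to its stationary norm (Appendix C), so the signal after $l$ layers has norm at most $C\beta^l\|f\|$. Since $J$ commutes with the non-linearity, Theorem 3.1 and Cauchy–Schwarz give $e_{l+1}\le\beta e_l+K\delta\gamma\beta^l\|f\|$ for the errors, with $e_0=0$. ∎

Theorem 3.2 shows that the dependence on $\|\cdot\|_*$ is optimal already for one linear layer.

## 5 Discussion

The regularity needed for a linear collapse error on directed graphs is half a derivative in $\log z$. The results concern one cluster, on which $K$ depends, and the stationary norm. Necessity for an individual filter uses all scales $\Lambda$, whereas the $k^{1/4}$ example uses unit weak weights. We have not characterized the filters whose error tends to zero without a power rate.

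## A Complex Analysis

Write $\lambda=x+i\xi=re^{i\theta}\in\mathbb H$ and $R(\lambda)=(\lambda+\Delta)^{-1}$, and define $\widetilde R$ likewise. A hat denotes the Laplace transform. We use the measures
$$d\mathfrak m=\frac{dr\,d\theta}{r\sqrt{\cos\theta}},\qquad d\mathfrak a=r\,d\mathfrak m=\frac{dx\,d\xi}{\sqrt{xr}}$$
and two classical theorems.

*Carleson embedding* (Garnett, 1981). If a measure $\mathfrak n$ gives mass $O(h)$ to each square $(0,h)\times(\xi,\xi+h)$, then $\int|\hat\varphi|^2d\mathfrak n=O(\|\varphi\|_2^2)$ for $\varphi\in L^2(0,\infty)$. This applies to length on the positive axis and, since $r\ge|\xi|$, to $\mathfrak a$.

*Unitary dilation* (Sz.-Nagy and Foiaş, 1970). For each signal $f$ there is a positive measure $\sigma_f$ on $\mathbb R$ of mass $\|f\|^2$ such that $\|\varphi(\Delta)f\|^2\le\int|\varphi(-it)|^2d\sigma_f(t)$, in the stationary norm, for all rational $\varphi$ bounded on $\mathbb H$.

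The first lemma uses the Cauchy–Green calculus of Dyn'kin (1975).

**Lemma A.1.** For a linear functional $\ell$, let $m(\lambda)=\lambda\,\ell(\widetilde R(\lambda)J-JR(\lambda))f$. For every measurable function $m_0(r)$,
$$|\ell(g(\widetilde\Delta)J-Jg(\Delta))f|\le C\|g\|_*\int|m(\lambda)-m_0(r)|\,d\mathfrak m.$$

*Proof.* The length element $|dz|/\sqrt{|z|\operatorname{Re}z}$ is preserved by $z\mapsto1/z$ and contracted by $z\mapsto z+\varepsilon$. Replacing $g$ by $g(\varepsilon+z/(1+\varepsilon z))$ therefore at most doubles $\|g\|_*$. Letting $\varepsilon\to0$ afterwards, we may assume that $g$ is holomorphic near $\overline{\mathbb H}\cup\{\infty\}$. We may also assume $g(0)=0$.

Extend $g$ to the left half-plane by $g(-\bar z)$. The Cauchy–Green formula gives
$$g(z)=g(\infty)-\frac1\pi\int_{\mathbb H}\frac{g'(\bar\lambda)}{\lambda+z}\,dx\,d\xi\qquad(\operatorname{Re}z\ge0).$$
The quantity to be bounded is thus $\frac1\pi\left|\iint\partial_r[g(\bar\lambda)]\,m(\lambda)\,dr\,d\theta\right|$.

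Put $m_1(r)=\frac12\int m\cos\theta\,d\theta$. As $r\partial_rm=-i\partial_\theta m$, we have $rm_1'=-\frac i2\int m\sin\theta\,d\theta$. Hence both $|m_1-m_0|$ and $|rm_1'|$ are at most $\frac12\int|m-m_0|\,d\theta$.

The contribution of $m-m_1$ is at most $[g]\int|m-m_1|\,d\mathfrak m$. That of $m_1$ is at most $\|g\|_\infty\int|m_1'|\,dr$, by partial integration with $g(0)=m_1(\infty)=0$. ∎

For $\tau>0$ and integers $j\ne0$, define
$$d\mathfrak n_\tau=\frac{1_{r\tau>1}\,d\mathfrak a}{|1-e^{-\lambda\tau}|},\qquad D_j=\{|\tau\lambda-2\pi ij|^2<\tau x/|j|\},\qquad D=\bigcup_jD_j.$$

**Lemma A.2.**

(a) We have $\int_{\mathbb H\setminus D}|\hat\varphi|^2d\mathfrak n_\tau\le C\|\varphi\|_2^2$. If $\varphi$ is supported in $[0,\tau]$, the same holds over $\mathbb H$.

(b) We have $\mathfrak n_\tau\{r\le\Omega\}\le C\Omega$.

(c) For real $t$,
$$\int_{D_j}\frac{|1-e^{-\lambda\tau}|^2}{|\lambda-it|^2}\,d\mathfrak n_\tau\le\frac{C\tau}{|j|(1+|\tau t-2\pi j|^2)}.$$

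*Proof.* By scaling take $\tau=1$. Then $|1-e^{-\lambda}|\asymp\min(1,\operatorname{dist}(\lambda,2\pi i\mathbb Z))$, so $\mathfrak n_1\le C\mathfrak a$ outside the unit discs around the points $2\pi ij$, $j\neq0$.

Inside such a disc write $\lambda=2\pi ij+x+iy$. The density is at most $C(x|j|)^{-1/2}(x^2+y^2)^{-1/2}$. Off $D_j$, either $x\ge1/(2|j|)$ or $x\le2|j|y^2$, and in both ranges the $x$-integral is bounded. Carleson's theorem gives the first claim of (a).

The density bound also gives $\mathfrak n_1(D_j)\le C/|j|$, and (b) follows. For $\varphi$ supported in $[0,1]$, expand
$$\hat\varphi(2\pi ij+\zeta)=\sum_l\frac{(-\zeta)^l}{l!}\,\widehat{s^l\varphi}(2\pi ij).$$
Parseval's identity yields $\sum_j\sup_{D_j}|\hat\varphi|^2\le C\|\varphi\|_2^2$, completing (a).

For (c), substitute $\zeta=|j|(\lambda-2\pi ij)$ and $s=|j|(t-2\pi j)$. The integral is at most
$$\frac1{|j|}\int_{|\zeta|^2<\operatorname{Re}\zeta}\frac{|\zeta|\,d^2\zeta}{|\zeta-is|^2\sqrt{\operatorname{Re}\zeta}}.$$
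The last integral is $O(s^{-2})$ for $|s|\ge2$. For any $s$, the region $|\zeta-is|\ge|\zeta|/2$ contributes $O(1)$. Elsewhere $|\zeta|\le2|s|$ and $\operatorname{Re}\zeta>4s^2/9$, which contributes at most $2|s|\int_{4s^2/9}^\infty\pi x^{-3/2}dx=6\pi$. ∎

## B Resolvents Observed at One Node

Let $\Pi\neq0$ be a finite measure on $(0,\infty)$ with finite mean, and let $\rho$ be the unit mass at $0$ plus $\Pi((s,\infty))\,ds$. For $F\in L^2(\rho)$ put
$$n_F(\lambda)=\int e^{-\lambda s}F\,d\rho,\qquad W=n_1,\qquad U_F=n_F/W,$$
$$Z(\lambda)=\lambda W(\lambda)=\lambda+\int(1-e^{-\lambda\tau})\,d\Pi(\tau).$$
On the positive axis $Z$ increases and $W$ decreases. Define the weights
$$I(\lambda)=1+\frac1r\int|1-e^{-\lambda\tau}|\,d\Pi,\qquad w(r)=\frac1r\int\min(r^2\tau^2,1)\,d\Pi.$$
Comparing integrands gives
$$|W(\lambda)|\le I\le4W(r),\qquad w\le2W(r),\qquad|W(\lambda)-W(r)|\le3w.\tag{1}$$

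**Lemma B.1.** If $\|F\|_{L^2(\rho)}\le1$ and $Y=n_F(\lambda)-U_F(r)W(\lambda)$, then
$$\int\Big(w|U_F(r)|^2+\frac{|Y|^2}{w}+\frac{|Y|^2}{I}\Big)d\mathfrak m\le C.$$

*Proof.* Let $V(s)$ be the supremum over $s'\ge s$ of the $\rho$-average of $|F|$ on $[0,s']$. It is non-increasing, and $\|V\|_{L^2(\rho)}\le2$ by Doob's maximal inequality. So $e_\tau=\int_0^\tau(|F|^2+V^2)\,ds$ satisfies $\int e_\tau\,d\Pi\le5$.

We have $n_{|F|}(r)=\int_0^\infty re^{-rs}\int_{[0,s]}|F|\,d\rho\,ds$ and $\rho([0,1/r])\le eW(r)$. Therefore $n_{|F|}(r)\le4V(1/r)W(r)$. Since $r|n_F'(r)|\le n_{|F|}(r/2)$ and $W(r/2)\le2W(r)$, it follows that
$$|U_F(r)|+r|U_F'(r)|\le CV(1/r).\tag{2}$$
Monotonicity of $V$, with Lemma A.2(b) on dyadic annuli, gives
$$\int_0^\infty\min(\tau^2,r^{-2})V(1/r)^2dr+\int r^{-2}V(1/r)^2d\mathfrak n_\tau\le Ce_\tau.\tag{3}$$
Integrating over $\Pi$ bounds the first term of the lemma.

Next, $Y=\int Y_\tau\,d\Pi$ with
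$$Y_\tau=\int_0^\tau(e^{-\lambda s}-e^{-rs})(F(s)-U_F(r))\,ds.$$
The weight $\omega_\tau=\min(r^2\tau^2,|1-e^{-\lambda\tau}|)$ satisfies $\int\omega_\tau d\Pi\le r\min(I,2w)$. By Cauchy–Schwarz it suffices to show $\int|Y_\tau|^2\omega_\tau^{-1}d\mathfrak a\le Ce_\tau$.

The region $r\tau\le1$ has $\mathfrak a$-measure $O(1/\tau)$, and there $|Y_\tau|^2\le Cr^2\tau^3e_\tau$ and $\omega_\tau\ge cr^2\tau^2$. For $r\tau>1$ we have $d\mathfrak a/\omega_\tau\le2\,d\mathfrak n_\tau$ and, with $F_\tau=F1_{[0,\tau]}$,
$$|Y_\tau|\le|\hat F_\tau(\lambda)|+\widehat{|F_\tau|}(r)+CV(1/r)/r.$$
Lemma A.2(a) handles the first summand and (3) the third. The second is decreasing with $L^2(dr)$-norm at most $C\|F_\tau\|_2$, so Lemma A.2(b) handles it. ∎

Now fix a node $v$ of any graph and normalize $\pi(v)=1$. Let $X_s$ be the walk generated by $-\Delta$, and let $\tau$ be its hitting time of $v$. Take $\Pi$ to be the *excursion measure* $\sum_bq_{vb}\mathbb P_b(\tau\in\cdot)$. Splitting the walk at $\tau$ in the resolvent equation at $v$ gives
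$$R(\lambda)f(v)=\frac{n_F(\lambda)}{Z(\lambda)},\qquad F(0)=f(v),\quad F(s)=\frac{\sum_bq_{vb}\mathbb E_b[f(X_s);s<\tau]}{\Pi((s,\infty))}.\tag{4}$$
For $a\ne v$ we have the cycle formula $\pi(a)=\sum_bq_{vb}\mathbb E_b\int_0^\tau1_{X_s=a}\,ds$. Cauchy–Schwarz therefore gives $\|F\|_{L^2(\rho)}\le\|f\|$.

**Lemma B.2.** If $\|f\|\le1$ and $U(\lambda)=\lambda R(\lambda)f(v)$, then $\int I\,|U(\lambda)-U(r)|^2d\mathfrak m\le C$.

*Proof.* Let $I_+=r^{-1}\int_{r\tau>1}|1-e^{-\lambda\tau}|\,d\Pi$. The numbers $\lambda$ and $1-e^{-\lambda\tau}$, for $r\tau\le1$, lie in one quadrant. Hence $I-I_+\le\sqrt2(|W(\lambda)|+I_+)$, so that $I\le3|W(\lambda)|$ or $I\le5I_+$.

In the first case the integrand is at most $9|Y|^2/I$, and Lemma B.1 applies. It remains to bound
$$\int d\Pi(\tau)\int|1-e^{-\lambda\tau}|^2\,\frac{|U(\lambda)-U(r)|^2}{r^2}\,d\mathfrak n_\tau.\tag{5}$$
By (2) and (3), we may freely add bounded multiples of $U(r)$ and $rU'(r)$ to the difference in the numerator.

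*Outside $D$.* Let $u(t)=e^{-t\Delta}f(v)$. Set $u_\tau(t)=F(t)$ for $t<\tau$ and $u_\tau(t)=u(t-\tau)$ otherwise. Equation (4) says $u'=\int(u_\tau-u)\,d\Pi$, whence
$$(|u|^2)'=\int\big(|u_\tau|^2-|u|^2-|u_\tau-u|^2\big)\,d\Pi.$$
Integration in time gives $\int\|u_\tau-u\|_2^2\,d\Pi\le1$. Now $(1-e^{-\lambda\tau})U(\lambda)/\lambda$ is the Laplace transform of $u-u_\tau+F_\tau$. So Lemma A.2(a) bounds this part of (5).

*Inside $D$.* The resolvent identity gives
$$U(\lambda)-U(r)-(\lambda-r)U'(r)=-(\lambda-r)^2R(r)\varphi(v),\qquad\varphi=\Delta R(\lambda)R(r)f.$$
By (4), $|R(r)\varphi(v)|^2\le\|\varphi\|^2/(r^2W(r))$. By dilation, the squared modulus of the left side, divided by $r^2$, is at most
$$\frac{C}{W(r)}\int\frac{t^2\,d\sigma_f(t)}{|\lambda-it|^2(r^2+t^2)}.$$
On $D_j$ we have $r\asymp r_j:=2\pi|j|/\tau$. Lemma A.2(c) thus bounds the remaining part of (5) by $C\iint\Sigma\,d\Pi\,d\sigma_f$, where
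$$\Sigma=\sum_{j\ne0}\frac1{Z(r_j)}\cdot\frac{t^2}{t^2+r_j^2}\cdot\frac1{1+|\tau t-2\pi j|^2}.$$

We claim $\Sigma\le C\min(1,\tau|t|)/Z(|t|)$ for $t\neq0$. If $\tau|t|\le1$, then $Z(r_j)\ge Z(|t|)$ and the middle factor is at most $\tau^2t^2$.

If $\tau|t|>1$, the terms with $r_j\ge|t|/2$ have $Z(r_j)\ge Z(|t|)/2$. There are at most $\tau|t|$ other terms. Each has $Z(r_j)\ge Z(|t|)/(\tau|t|)$ and last factor at most $4/(\tau t)^2$. This proves the claim.

Finally, $\int\min(1,\tau|t|)\,d\Pi\le2Z(|t|)$ and $\sigma_f$ has mass at most one. ∎

## C Proof of Theorem 3.1

Since $\|\cdot\|_*$ is invariant under dilations, take $\Lambda=1$. Normalize $\pi(S)=1$ and let $\|f\|,\|h\|\le1$. We apply Lemma A.1 with the row vector $\ell=\pi h$. Implied constants in this appendix may depend on the cluster.

**Elimination of the Outer Nodes:** Let $\tau$ be the hitting time of $S$. For $\alpha,\beta\in S$, with $b$ ranging outside $S$, define
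$$\Pi_{\alpha\beta}=\sum_bq_{\alpha b}\mathbb P_b(\tau\in\cdot\,,X_\tau=\beta),\qquad L_{\alpha\beta}(\lambda)=1_{\alpha=\beta}\sum_bq_{\alpha b}-\widehat{\Pi}_{\alpha\beta}(\lambda),$$
$$N_\alpha=f(\star)+\sum_bq_{\alpha b}\mathbb E_b\int_0^\tau e^{-\lambda s}f(X_s)\,ds,$$
$$N^\sharp_\alpha=\pi(\alpha)h(\alpha)+\sum_b\pi(b)h(b)\mathbb E_b[e^{-\lambda\tau};X_\tau=\alpha].$$
Here $N$ is a column and $N^\sharp$ a row. The excursion measure of $G$ at $\star$ is $\Pi=\sum_{\alpha\beta}\nu_\alpha\Pi_{\alpha\beta}$, of mass at most one. The notation of Appendix B refers to it.

Put $\mathbf W=L\mathbf 1/\lambda$, so that $W=1+\nu\mathbf W$. As in (1),
$$|\mathbf W(\lambda)|\le KI,\qquad|\mathbf W(\lambda)-\mathbf W(r)|\le Kw,\qquad\|L(\lambda)-L(r)\|\le KrW(r).\tag{6}$$
Also $\|L\|\le K$. Let $Q=Id-\mathbf 1\nu$ and $H=(\lambda+\delta^{-1}A)^{-1}Q$. The non-zero eigenvalues of $A$ lie in $\mathbb H$, so
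$$\|H(\lambda)\|\le\frac{K\delta}{1+\delta r},\qquad\|H(\lambda)-H(r)\|\le K\delta\min\Big(\delta r,\frac1{\delta r}\Big).\tag{7}$$
For $\delta\le\delta_0$, the matrix $T=H(Id+LH)^{-1}$ has norm at most $K\delta$.

The stationary equation reduces to $\pi|_S(\delta^{-1}A+L(0))=0$. Multiplying by $H(0)$ gives $\pi|_S=\nu+O(\delta)$. Let $\pi_0$ be the stationary measure of $G$ with $\pi_0(\star)=1$. Outside $S$, the measures $\pi$ and $\pi_0$ are the same non-negative linear function of $\pi|_S$ and of $\nu$, respectively. They therefore agree up to a factor two for small $\delta$.

The restriction $p$ of $\ell\widetilde R(\lambda)$ to $S$ satisfies
$$p(\lambda+\delta^{-1}A+L)=N^\sharp.\tag{8}$$
Set $U^\sharp=\lambda p\mathbf 1$ and $U=\lambda R(\lambda)f(\star)=\nu N/W$. Multiplying (8) by $H$ and by $\mathbf 1$ gives
$$\lambda pQ=(\lambda N^\sharp-U^\sharp\nu L)T,\qquad U^\sharp\widetilde W=N^\sharp(\mathbf 1-\lambda T\mathbf W),\tag{9}$$
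where $\widetilde W=W-\nu LT\mathbf W$. Since $\widetilde RJ-JR=-\widetilde R(Id-J\widetilde J)BJR$, we obtain
$$m=-\lambda pQ\,(BJRf)|_S=(\lambda N^\sharp-U^\sharp\nu L)\,T\,(N-U\mathbf W).\tag{10}$$

**Estimates for the Factors:** Every entry of $N$ and $N^\sharp$ has the form $n_F$ with $\|F\|_{L^2(\rho)}\le K$. For $N$ this follows as in (4), using $q_{\alpha b}\le q_{\star b}/\nu_\alpha$. For $N^\sharp$, the cycle formula shows that $\tau$ has distribution $\rho$ under $\pi_0$, and we condition on $\tau$.

As $\Pi$ has mass at most one, $n_F-F(0)$ is the Laplace transform of a function of $L^2$-norm at most $K$. For any $r_0$ depending only on the cluster, Carleson's theorem gives
$$\int_{r\le r_0}r\big(|n_F(\lambda)|^2+|n_F(r)|^2\big)\,d\mathfrak m\le K.\tag{11}$$

We also claim
$$\int I\big(|U(\lambda)-U(r)|^2+|U^\sharp(\lambda)-U^\sharp(r)|^2\big)\,d\mathfrak m\le K.\tag{12}$$
For $U$ this is Lemma B.2. For $U^\sharp$, note that $p_\alpha/\pi(\alpha)$ is the resolvent of the time reversal of $\widetilde G$, applied to $h$ and evaluated at $\alpha$. Time reversal preserves the diagonal of the resolvent, and hence the excursion measure $\Pi^\alpha$ of $\widetilde G$ at $\alpha$. By Lemma B.2 it suffices to show $I\le KI^\alpha$ for the associated weight.

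Consider excursions that follow a fixed simple path of strong edges from $\alpha$ to $\beta$, leave $S$, re-enter at $\gamma$, and follow a fixed simple strong path to $\alpha$. Their time outside $S$ has intensity at least $\Pi_{\beta\gamma}/K$. Indeed, for $\beta\ne\alpha$, the initial rate of order $1/\delta$ cancels the factor $\delta$ in the probability of taking a weak edge. Their additional time inside $S$ has mean $O(\delta)$. Thus
$$\int|1-e^{-\lambda\tau}|\,d\Pi\le K\int|1-e^{-\lambda\tau}|\,d\Pi^\alpha+K\delta r,$$
which proves (12).

We now choose $m_0$ on three sets of radii. Each will contribute at most $K\delta$ to the integral in Lemma A.1.

**Large Radii:** On $\ell^2(\pi_0)$, the operator $\Delta$ and its compression to the outer nodes have norm at most $2$. The degree bound also gives $q_{\star b}\le\pi_0(b)$ and $\sum_b\pi_0(b)q_{b\star}^2\le1$, so the couplings to $S$ are bounded.

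For $r>r_0$ with $r_0$ large, Neumann series and (8) therefore give $N^\sharp=\ell|_S+O(1/r)$ and $p=O(1/r)$. Using $pQ=(N^\sharp-pL)H$ in (10), we find
$$m=-\ell|_S\,H(\lambda)\,(BJf)|_S+O(\delta/r).$$
Take $m_0(r)=m(r)$ and apply (7).

**Radii $r\le r_0$ with $w\le W(r)/6$:** Here $rW(r)\le K$. By (1) and (6), $|W(\lambda)|$ and $|\widetilde W(\lambda)|$ are at least $W(r)/4$ for small $\delta$. Equations (9) and (10) give $m=N^\sharp\Theta N$ with
$$\Theta=\Big(\lambda-\frac{(\mathbf 1-\lambda T\mathbf W)\nu L}{\widetilde W}\Big)\,T\,\Big(Id-\frac{\mathbf W\nu}{W}\Big).$$
Multiply the first factor by $W(r)$ and divide the second by $\delta$. By (6) and (7), all three factors are then bounded by $K$ and change by at most $K(w/W(r)+rW(r))$ between $r$ and $\lambda$. Hence
$$\|\Theta(\lambda)\|\le\frac{K\delta}{W(r)},\qquad\|\Theta(\lambda)-\Theta(r)\|\le K\delta\Big(\frac w{W(r)^2}+r\Big).$$
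Put $a=|N(\lambda)-N(r)|/\sqrt w+\sqrt w\,|N(r)|/W(r)$, and define $a^\sharp$ likewise. Expanding the product gives
$$|m(\lambda)-m(r)|\le K\delta\big(a^\sharp a+r|N^\sharp(r)||N(r)|\big).$$
Since $|n_F(\lambda)-n_F(r)|\le|Y|+3w|U_F(r)|$, Lemma B.1 bounds $a$ and $a^\sharp$ in $L^2(\mathfrak m)$. The last term is covered by (11). Again take $m_0(r)=m(r)$.

**Radii $r\le r_0$ with $w>W(r)/6$:** Take $m_0=0$. From (10) and $rI\le K$,
$$|m|\le K\delta\Big(r|N^\sharp|^2+I|U^\sharp|^2+I|U|^2+\frac{|N|^2}{I}\Big).$$
The first term is covered by (11). On these radii $I\le24w$, and (9) at $\lambda=r$ gives $|U^\sharp(r)|\le K|N^\sharp(r)|/W(r)$. So (12) and Lemma B.1 cover the two middle terms. For the last, use Lemma B.1 with
$$|n_F|^2/I\le2|Y|^2/I+2I|U_F(r)|^2.$$

Lemma A.1 now gives the theorem. ∎

## D Proofs of Theorems 3.2 and 3.4

Cycles with chords are familiar extremal examples for eigenvalues of stochastic matrices (Karpelevich, 1951). We track one eigenvalue of $\widetilde G_d$, for $d$ above an absolute constant.

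**The Eigenvalue:** Let $p=1/(2+\delta z)$ and suppose
$$z^M=1-p+pz^d.\tag{13}$$
Substitution shows that $\delta^{-1}A+B$ has the eigenvalue $1-z$, with left eigenvector
$$\ell(\star)=1-p,\qquad\ell(\alpha)=p,\qquad\ell(a)=\begin{cases}(1-p)z^{-a}&1\le a\le d,\\ z^{M-a}&d<a<M.\end{cases}$$
The root $z=1$ gives $\pi$, with values in $[1/3,1]$ for $\delta\le1$. If $z_0$ solves (13) at $\delta=0$, then $f(a)=z_0^a$, with $\star$ numbered $M$, is a right eigenvector of $\widetilde JBJ$ for $1-z_0$.

Write $z=e^{\zeta/M}$. Then (13) follows from $\zeta-2\pi i=\log(1+p(e^{\zeta/d}-1))$. For $|\zeta-2\pi i|\le1$ and complex $|\delta|\le1$, the right side equals $\zeta/(d(2+\delta))+O(d^{-2})$. Rouché's theorem gives a unique simple root, holomorphic in $\delta$:
$$\zeta_\delta=2\pi i\Big(1+\frac1{d(2+\delta)}\Big)+O(d^{-2}).\tag{14}$$
Let $\lambda_\delta=1-e^{\zeta_\delta/M}$. Then $\lambda_0\in\mathbb H$ and $\cos\arg\lambda_0\le Cd^{-2}$. The Schwarz lemma, applied to the error term, gives
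$$\log\lambda_\delta-\log\lambda_0=-\frac{\delta}{2d(2+\delta)}+O(\delta d^{-2}).\tag{15}$$

The entries of $\ell$ and $f$ are $O(1)$, and $\ell Jf=M+O(d)$. Moreover,
$$\ell(g(\widetilde\Delta)J-Jg(\Delta))f=(g(\Lambda\lambda_\delta)-g(\Lambda\lambda_0))\,\ell Jf.$$
Therefore
$$|g(\Lambda\lambda_\delta)-g(\Lambda\lambda_0)|\le C\|g(\widetilde\Delta)J-Jg(\Delta)\|.\tag{16}$$
The same holds for the conjugate eigenvalues.

**Proof of Theorem 3.2.** Suppose $\gamma=\liminf\mathcal E_g(\delta)/\delta$ is finite. Divide (16) by $\delta$ and use (15). This gives $|zg'(z)|\le Cd\gamma$ on the rays through $\lambda_0$ and $\bar\lambda_0$.

Since $g$ is bounded, $zg'$ is bounded between these rays. The Phragmén–Lindelöf principle extends the estimate to that sector. Every $z\in\mathbb H$ lies in such a sector with $d\le C\sqrt{|z|/\operatorname{Re}z}$. Hence $[g]\le C\gamma$.

For the supremum term, take two outer nodes and the unit weak edges $\star\to1\to\star$ and $\alpha\to2\to\star$. With $p=1/(2+\delta)$, the stationary measure is $1-p$ on $\star,1$ and $p$ on $\alpha,2$. The signal $f=1_{\{1\}}-1_{\{2\}}$ satisfies $\Delta f=\Lambda f$, so
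$$\pi(g(\widetilde\Delta)J-Jg(\Delta))f=(g(0)-g(\Lambda))\frac\delta{2+\delta}.$$
Thus $|g(\Lambda)-g(0)|\le C\gamma$ for all $\Lambda>0$. Integration along arcs gives $|g(z)-g(|z|)|\le C[g]$, which completes the proof. ∎

**Proof of Theorem 3.4.** Let $E=1+k\operatorname{Re}z+k|z|^2/2$. Bernoulli's inequality gives $|1+z|^{k+1}\ge E$, so
$$\sqrt{|z|\operatorname{Re}z}\,|g_k'(z)|\le(2E/k)^{1/4}(E/k)^{1/2}\,k/E\le(2k)^{1/4}.$$
Together with $\|g_k-1\|_\infty\le2$, this proves the upper bound.

For the lower bound, $k/M^2=1+O(1/d)$. By (14), each of $-k\log(1+\lambda_\delta)$ and $-k\lambda_\delta$ has the form
$$\frac{2\pi ik}M+\frac{2\pi ik}{d^3(2+\delta)}+\eta(\delta),$$
with $\eta$ holomorphic and bounded by $C$ on the unit disc. For real $\delta$, the real part is therefore bounded.

For $\delta\le k^{-1/4}$ and large $k$, the change of this exponent from $\delta=0$ has modulus between $k^{1/4}\delta$ and $2k^{1/4}\delta\le2$. Since $|e^y-1|\ge c|y|$ for $|y|\le2$, the claim follows from (16). ∎

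## E Proof of Theorem 3.3

Let $\psi(w)=g(e^w)$, and let $\eta$ be the distance of $w$ from the boundary of the strip. By the Hardy–Littlewood criterion, the bounded function $\psi$ is $\vartheta/2$-Hölder exactly if $|\psi'|=O(\eta^{\vartheta/2-1})$. The case $\vartheta=1$ thus follows from Theorems 3.1 and 3.2. Below, implied constants may depend on $g$, $\vartheta$ and the cluster.

**Sufficiency:** Set $h(z)=\delta^{-2}\int_0^{\delta^2}g(ze^s)\,ds$. Then $\|g-h\|_\infty=O(\delta^\vartheta)$ and
$$|zh'(z)|=O\big(\min(\delta^{\vartheta-2},\eta^{\vartheta/2-1})\big).$$
Hence $\|h\|_*=O(\delta^{\vartheta-1})$. Apply Theorem 3.1 to $h$ and von Neumann's inequality to $g-h$.

**Necessity:** Use $\widetilde G_d$ with $\delta\le1/d$. By (15), $\log\lambda_\delta=\log\lambda_0-s+O(d^{-3})$, where $s$ takes every value in $(0,s_0]$, with $s_0=1/(6d^2)$.

Gershgorin's theorem gives $|1-\lambda_0|\le1$, so $\cos\arg\lambda_0\ge|\lambda_0|/2\ge3d^{-2}$. By Cauchy's estimate, the $O(d^{-3})$ term changes $\psi$ by $O(1/d)$. Thus (16) gives
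$$|\psi(w)-\psi(w-s)|=O(d^{-\vartheta})\qquad(0\le s\le s_0)$$
on the lines $\operatorname{Im}w=\pm\arg\lambda_0$, and by Phragmén–Lindelöf between them.

Apply Cauchy's estimate to these differences in the identity
$$\psi'(w)=\frac{\psi(w)-\psi(w-s_0)}{s_0}+\frac1{s_0}\int_0^{s_0}\big(\psi'(w)-\psi'(w-s)\big)\,ds.$$
We obtain $|\psi'|=O(d^{2-\vartheta})$ wherever $\eta\ge Cd^{-2}$. Choosing $d\asymp\eta^{-1/2}$ finishes the proof. ∎

## F Proof of Proposition 3.5

Take $\Lambda=1$, unit signals $f,h$ and the orthogonal projection $Q=Id-J\widetilde J$. With $y(s)=Qe^{-s\widetilde\Delta}h$, Duhamel's formula reads
$$\langle h,(e^{-t\widetilde\Delta}J-Je^{-t\Delta})f\rangle=-\int_0^t\langle y(t-s),BJe^{-s\Delta}f\rangle\,ds.$$
Since $0\le B\le2$, we have $\|Bu\|^2\le2\langle u,Bu\rangle$. By the energy identity, both $BJe^{-s\Delta}f$ and $Be^{-s\widetilde\Delta}h$ have $L^2(ds)$-norm at most $1$. Their $L^\infty(ds)$-norms are at most $2$.

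From $y'=-\delta^{-1}Ay-QBe^{-s\widetilde\Delta}h$ we get $y=y_0+y_1$, with $\|y_0\|_{L^1}\le\delta/\kappa$ and $\|y_1\|_{L^2}\le\delta/\kappa$. The integral is therefore at most $3\delta/\kappa$ in modulus.

Finally, $g_k$ is the average of $e^{-tz}$ against the probability density $t^{k-1}e^{-t}/(k-1)!$, so it obeys the same bound. ∎
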